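# Towards Optimal Convergence Rates for Cache-enabled Local Updates via Direction Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) can save communication by estimating gradients from cached statistics. The convergence theorem of CELU-VFL (Fu et al., 2022) assumes that each estimate has cosine at least $\rho$ with the mini-batch gradient. It asserts an expected squared gradient norm of $O(T^{-1/2})$ after $T$ updates.

We show that this statement omits an unavoidable term in the batch size $B$, and that the optimal rate changes at $\rho=1/\sqrt2$. Below this threshold, the minimax rate is $\Theta((T^{-1/2}+B^{-1/2})/\rho)$. Above it, a new algorithm attains $O(T^{-2/3}+(BT)^{-1/3}+B^{-1})$, which is optimal up to logarithms for $\rho\le4/5$. With three exact communication rounds, the error falls to $O((T^{-1}+B^{-1})/\rho^2)$ for every $\rho$, and a further lower bound limits what additional rounds can achieve. The upper bounds are dimension-free, and the lower bounds cover all randomized algorithms.

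## 1 Introduction

In VFL, several parties hold different features of the same instances. Every exact mini-batch gradient requires an exchange of activations and derivatives. FedBCD [2] and CELU-VFL [1] reuse old messages to make several local updates per exchange.

**(Guarantee of CELU-VFL)** Fu et al. [1] model a local gradient $\tilde g_t$ by the condition $\cos(\tilde g_t,g_t)\ge\rho$, where $g_t$ is the exact mini-batch gradient. Their Theorem 1 states that, with probability $1-\delta$, a random iterate of $\theta_{t+1}=\theta_t-\eta\tilde g_t$ satisfies

$$\mathbb E\|\nabla f(\bar\theta_T)\|^2=O\big(\sqrt{\Delta/T}\big),\qquad \Delta=\frac{L^2\log(2d/\delta)}{B}\Big(1+\frac1W\Big)+\sigma^2(2-\rho).\tag{1}$$

Here $L$ is the smoothness constant, $\sigma^2$ bounds the second moment of the gradients, $d$ is the dimension, and $W$ is the number of cached batches.

**(Motivation)** The cosine condition permits bias and gives no information about length. Because of the bias, (1) is false as stated (Section 2.2). Because lengths are missing, an algorithm may visit many good points without recognizing them. The standard analysis of normalized SGD gives a squared gradient norm of order $T^{-1/2}+B^{-1/2}$. We ask when this can be improved, and by how much.

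**(Summary of Contributions)** Let $D$ bound the initial optimality gap, and put

$$\Lambda=\frac1T+\frac{\sigma^2}{B\,LD}.$$

We obtain the following minimax values of $\mathbb E\|\nabla f\|^2/(LD)$, each capped at a constant.

| Exact rounds $K$ | Cosine bound | Minimax error |
|---|---|---|
| $0$ | $\rho\le\rho_0<1/\sqrt2$ | $\Theta(\sqrt\Lambda/\rho)$ |
| $0$ | fixed $\rho\in(1/\sqrt2,4/5]$ | $\tilde\Theta\big((\Lambda/T)^{1/3}+\Lambda\big)$ |
| $3\le K\le \min\{T,BLD/\sigma^2\}$ | $\rho\le\rho_0<1$ | $\Theta(\min\{1/K,\Lambda/\rho^2\})$ |

- The algorithm behind the second row works for every $\rho>1/\sqrt2$. For large batches it improves the exponent in (1) from $1/2$ to $2/3$, under weaker assumptions.
- The lower bounds show that both the threshold $1/\sqrt2$ and the exponent just above it are optimal.
- The third row determines the communication saved by $R$ local updates per round. The factor is $\Theta(1+\rho^2R)$ for errors above order $\sigma^2/(\rho^2B)$.

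## 2 Preliminaries

### 2.1 Local Update

Following [1], we minimize $f=\frac1N\sum_kf_k$ from a starting point $\theta_0$. A query consists of a point $\theta$. A batch of $B$ instances is then drawn, with mean gradient $g$ at $\theta$.

- An *exact round* returns $g$.
- A *local update* returns an approximation $\tilde g$, which may depend on the objective, the batch and the entire past.

An algorithm makes at most $T$ local updates and $K\le T$ exact rounds, in any order, and outputs a point $\hat\theta$. Statement (1) assumes no exact rounds, so it concerns $K=0$.

### 2.2 A Counterexample

Take $N=2WB$ and $\xi_k=\frac\sigma{\sqrt2}(\mathbf e_k-\frac1N\mathbf 1)\in\mathbb R^N$. Writing $\bar\xi$ for the mean over any batch, we have

$$\sum_k\xi_k=0,\qquad\|\xi_k\|^2\le\frac{\sigma^2}2,\qquad\|\bar\xi\|^2=\frac{\sigma^2}2\Big(\frac1B-\frac1N\Big)\ge\frac{\sigma^2}{4B}.\tag{2}$$

For $\rho<1$, let $f_k(z,v)=a\sin z+\langle\xi_k,v\rangle$ with $a=\min\{L,\sigma\sqrt{1-\rho^2}/(2\sqrt B)\}$. With the answer $\tilde g=(0,\bar\xi)$, all assumptions of [1] hold. Starting from $z=0$, the coordinate $z$ never moves. Hence $\|\nabla f(\theta_t)\|=a$ for every $t$ and every step size, contradicting (1).

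The proof in [1] fails where an upper bound on $\langle\tilde g_t-\nabla f,\nabla f\rangle$ is multiplied by $L\eta^2-\eta$, which is negative for $\eta<1/L$.

## 3 Algorithms

We rescale the variable and the objective so that $L=D=1$. This replaces $\sigma^2$ by $\sigma^2/(LD)$ and gives $\Lambda=1/T+\sigma^2/B$. The following notation is used throughout:

- $u_t=\tilde g_t/\|\tilde g_t\|$: the direction returned by local update $t$;
- $\nu=\sqrt\Lambda$ and $\kappa=\rho-1/\sqrt2$;
- $\Pi_r$: the projection onto the centered ball of radius $r$.

### 3.1 Normalized Updates with Validation

> **Algorithm 1.** Set $\eta=1/(\nu T)$.
> 1. For $t=0,\dots,T-1$, query $\theta_t$ and set $\theta_{t+1}=\theta_t-\eta u_t$.
> 2. If $K<3$, output a uniformly random query point.
> 3. Otherwise, draw three query points independently and uniformly. Spend one exact round on each, and output the one with the shortest mini-batch gradient.

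### 3.2 Direction Tracking

For $\rho>1/\sqrt2$, we keep moving in one direction until an answer disagrees with it by more than $45^\circ$. We call this event a *miss*. A miss suggests that the gradient is turning quickly or is dominated by noise. In both cases the gradient is small, so the point receives extra weight in the output.

> **Algorithm 2.** If $\Lambda>1$, output $\theta_0$. Otherwise set $\eta=\min\{(\nu T)^{-2/3},(\nu^2T)^{-1}\}$, $x_1=\theta_0$ and $p_1=0$. For $t=1,2,\dots$:
> 1. Let $w_t=p_t/\|p_t\|$, or a fixed unit vector if $p_t=0$. Set $x_{t+1}=x_t-\eta w_t$.
> 2. Query a uniformly random point $y_t$ of the segment $[x_t,x_{t+1}]$.
> 3. Set $I_t=\mathbf 1\{\langle u_t,w_t\rangle<1/\sqrt2\}$ and $p_{t+1}=\Pi_1(p_t+\frac\kappa2I_tu_t)$.
> 4. Let $j_t=t-t'$, where $t'$ is the last miss before $t$, or $0$ if there is none. Set $\omega_t=1+I_t\min\{1/\eta,\sqrt{j_t}/\nu\}$.
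> 5. If $\sum_{i\le t}\omega_i\ge T$, stop and output $y_i$ with probability proportional to $\omega_i$.

***Discussion.*** As in [1], we treat $\theta$ as one vector. If the cosine condition holds separately for each of two parties, normalizing each block gives a joint direction with cosine at least $\rho/\sqrt2$. Algorithm 1 then needs no messages during local updates. Algorithm 2 needs the joint condition, and exchanges a constant number of scalars per update when $\theta$ is split.

## 4 Analysis

**Assumption 1.**
(1. Uniform sampling) Each batch is uniform, conditionally on the past and the query point.
(2. Cosine bound) Each local answer satisfies $\tilde g\ne0$ and $\langle\tilde g,g\rangle\ge\rho\|\tilde g\|\|g\|$, where $\rho\in(0,1]$.

**Assumption 2.**
(1. Smoothness) $\nabla f$ is $L$-Lipschitz.
(2. Bounded variance) $\frac1N\sum_k\|\nabla f_k-\nabla f\|^2\le\sigma^2$ everywhere.
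(3. Bounded gap) $f(\theta_0)-\inf f\le D$.

Assumption 1 is the one used in [1]. A uniform batch from a uniform workset is uniform in the dataset, so $W$ plays no role. Assumption 2 is weaker than its counterpart in [1], which requires smoothness of every $f_k$, a second-moment bound, and a minimizer.

Let $\mathcal E(T,K)$ be the minimax value of $\mathbb E\|\nabla f(\hat\theta)\|^2/(LD)$. The infimum is over randomized algorithms. The supremum is over dimensions, objectives and answers satisfying the assumptions. Outputting $\theta_0$ shows $\mathcal E\le2$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Under Assumptions 1 and 2:*

1. *If $\rho>1/\sqrt2$, Algorithm 2 gives*
$$\mathcal E(T,0)\le C\kappa^{-10}\big((\Lambda/T)^{1/3}+\Lambda\big).$$
2. *If $\rho\le4/5$, then*
$$\mathcal E(T,0)\ge\frac c{\log^6(2T)}\min\big\{1,(\Lambda/T)^{1/3}+\Lambda\big\}.$$
3. *For every $\rho$, Algorithm 1 gives $\mathcal E(T,0)\le10\sqrt\Lambda/\rho$. If $\rho<1/\sqrt2$, then*
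$$\mathcal E(T,0)\ge c\min\big\{1,\big(\sqrt{1-\rho^2}-\rho\big)\sqrt\Lambda/\rho\big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 gives $\mathcal E(T,K)\le120\Lambda/\rho^2$ for $K\ge3$. For every $0\le K\le T$,*
$$\mathcal E(T,K)\ge c\min\Big\{\frac1{K+1},\frac{(1-\rho^2)\Lambda}{\rho^2}\Big\},$$
*even if each exact round reveals the gradients of all $N$ instances.*

***Remark.*** Since $(\Lambda/T)^{1/3}\le T^{-1/2}+\Lambda$, Theorem 1(1) always gives at least the $T^{-1/2}$ decay of (1), plus a term of order $\sigma^2/B$. Theorem 2 with $K=0$ shows that this term is necessary for every fixed $\rho<1$.

When $\sigma^2\ge LD$, our lower bounds also hold under the stronger assumptions of [1], with one change. In Theorem 1(2), $(\Lambda/T)^{1/3}$ becomes $T^{-2/3}$.

***Communication Complexity.*** Using exact rounds only, SGD with step $1/L$ has normalized error at most $2/K+\sigma^2/(BLD)$ [9]. Together with Theorem 2, this proves the third row of the table.

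Now let $T=RK$, keep $\rho$ bounded away from $1$, and fix a small normalized target $\varepsilon$.

- If $\varepsilon$ is above a sufficiently large multiple of $\sigma^2/(\rho^2BLD)$, the optimal number of rounds is $\Theta\big(1+\frac1{\varepsilon(1+\rho^2R)}\big)$.
- If $\varepsilon$ is below a sufficiently small multiple, then $\Omega(1/\varepsilon)$ rounds are necessary however large $R$ is.

***Limitations.*** These results concern the model of [1]. Its sampling assumption idealizes batch reuse, and the hard instances need not arise from a particular split network. The exact exponent for $K=0$ remains open at $\rho=1/\sqrt2$ and for $\rho>4/5$.

## 5 Related Works

***Vertical federated learning.*** Flex-VFL [3] analyzes local updates with a step size inversely proportional to their number, so its guarantee per round does not improve with them. EF-VFL [4] obtains an $O(1/K)$ rate for large batches with one update per round. Neither studies the cosine model.

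***Inexact gradients.*** Earlier work falls into two groups.

(Answers with length information) Ajalloeian and Stich [5] analyze SGD with relative and additive bias. Shyam and Bullins [6] prove lower bounds under bounded bias. SPIDER [10] also has exponent $2/3$, but it needs exact gradients of the same sample at two points.

(Directions only) Normalized SGD and its need for large batches are studied in [7, 8]. Algorithm 1 combines that analysis with the validation step of Ghadimi and Lan [9], and its upper bounds are routine. Bhaskara et al. [11] treat misaligned gradients for convex objectives. Our contributions are Algorithm 2, the threshold, and the lower bounds.

***Techniques.*** Querying a random point of a step comes from Zhang et al. [12]. Choosing steps by online learning comes from Cutkosky et al. [13]. Our update of $p_t$ is a projected perceptron, analyzed against a moving comparator as in [14]. The lower bounds use the chain, random rotation and bounded projection of Carmon et al. [15], and the rare informative samples of Arjevani et al. [16]. Lemma 6 builds a different chain with a small Lipschitz constant. Kornowski [17] proves related Lipschitz lower bounds for Goldstein stationarity and zero-respecting algorithms.

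## 6 Conclusion

Under the cosine assumption of CELU-VFL, the optimal large-batch exponent jumps from $1/2$ to $2/3$ as the permitted angle drops below $45^\circ$. Three exact rounds raise it to $1$. For $\rho<1$, local updates alone cannot remove the error caused by a finite batch.

## A Proofs

We keep $L=D=1$. At query $t$, write $\nabla_t$ for the full gradient, $\gamma_t=\|\nabla_t\|$, and $e_t=g_t-\nabla_t$. Given the past and the query point, $e_t$ has mean zero and second moment at most $\nu^2$. The cosine bound implies

$$\langle u_t,\nabla_t\rangle\ge\rho\|g_t\|-\|e_t\|\ge\rho\gamma_t-2\|e_t\|.\tag{3}$$

For a random variable $X$, let $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

### A.1 Upper Bounds

**Lemma 3.** *Algorithm 1 has error at most $10\nu/\rho$ without validation, and at most $120\nu^2/\rho^2$ with it.*

*Proof.* Let $J=1+T\eta^2/2+2\eta\sum_t\|e_t\|$, so that $\|J\|_{L^2}\le7/2$. Smoothness and (3) give, for every $t\le T$,
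$$f(\theta_t)-\inf f+\rho\eta\sum_{i<t}\gamma_i\le J.$$
Thus $\gamma_t^2\le2J$, and the average $\bar\gamma$ of the $\gamma_t$ is at most $J\nu/\rho$. A uniform output therefore has error at most $\sqrt2\,\mathbb E[J^{3/2}]\,\nu/\rho\le10\nu/\rho$.

Given the trajectory, the smallest of three sampled gradient norms exceeds $s$ with probability at most $\min\{1,(\bar\gamma/s)^3\}$. Its second moment is therefore at most $3\bar\gamma^2$. The selected norm exceeds this minimum by at most the sum of the norms of two distinct validation errors. The error is thus at most $3(3\,\mathbb E\bar\gamma^2+3\nu^2)\le120\nu^2/\rho^2$. ∎

**Lemma 4.** *If $\rho>1/\sqrt2$ and $\Lambda\le1$, Algorithm 2 has error at most $C\kappa^{-10}/(\eta T)$.*

*Proof.* Since $T^{-1/2}\le\nu\le1$, the choice of $\eta$ gives

$$1/T\le\eta\le1,\qquad\max\{T\eta^2,\ T\nu^2,\ T\nu\sqrt\eta\}\le1/\eta.\tag{4}$$

All sums run over executed steps. There are at most $T$ of them, and $T\le\sum\omega_t\le3T$. Whether step $t$ is executed is known before that step, so stopped martingale differences remain orthogonal. Define

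$$\psi(\gamma)=\min\{\gamma^2/\eta,\gamma^3/\nu^2\},\quad S=\sum\gamma_t,\quad Y=\sum I_t\psi(\gamma_t),\quad Z=1/\eta+\|S\|_{L^2}.$$

We have $\gamma_1^2\le6$ and $\|\nabla_{t+1}-\nabla_t\|\le2\eta$, so $Z$ is finite. Summing $\gamma_{t+1}^2-\gamma_t^2\le2\eta(\gamma_t+\gamma_{t+1})$ shows that $\Gamma=\max\gamma_t$ satisfies $\Gamma^2\le6+4\eta S$. Hence

$$\mathbb E[\Gamma^2S]\le10\eta Z^2.\tag{5}$$

Let $v_t=\nabla_t/\gamma_t$, or a fixed unit vector if $\gamma_t=0$. Split the run into *phases*, each ending at a miss, except possibly the last.

**Claim 1.** $\|Y\|_{L^2}\le C_1\kappa^{-4}Z$ for an absolute constant $C_1\ge1$.

*Proof of Claim 1.* At a miss with $\|e_t\|\le\kappa\gamma_t/4$ and $\gamma_t>0$, inequality (3) gives $\langle u_t,v_t\rangle\ge1/\sqrt2+\kappa/2$. Also $\langle u_t,p_t\rangle\le1/\sqrt2$. Projection is nonexpansive, so
$$\|p_{t+1}-v_t\|^2\le\|p_t-v_t\|^2-\kappa^2/4.$$
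Put $V(p,a)=\psi(\|a\|)\,\|p-a/\|a\|\|^2$ with $V(p,0)=0$, and $X_t=\psi(\gamma_t)\mathbf 1\{\|e_t\|>\kappa\gamma_t/4\}$. Squared distances in the unit ball are at most $4$, so every step satisfies
$$\tfrac{\kappa^2}4I_t\psi(\gamma_t)\le V(p_t,\nabla_t)-V(p_{t+1},\nabla_t)+5X_t.$$
Since $\psi'(\gamma)\le3\psi(\gamma)/\gamma$, the local Lipschitz constant of $V(p,\cdot)$ at $a$ is at most $14\|a\|/\eta$. Replacing $\nabla_t$ by $\nabla_{t+1}$ therefore changes $V$ by at most $28(\gamma_t+\gamma_{t+1})$. Telescoping gives
$$\tfrac{\kappa^2}4Y\le6/\eta+56S+5\sum X_t.$$
By Chebyshev's inequality, $X_t$ has conditional mean at most $16\gamma_t/\kappa^2$ and conditional second moment at most $16\gamma_t^3/(\kappa^2\eta)$. Splitting $\sum X_t$ into conditional means and a martingale, and using (5), gives $\|\sum X_t\|_{L^2}\le16Z/\kappa^2+13Z/\kappa$. The claim follows.

**Claim 2.** $\big\|\sum I_t\|e_t\|\big\|_{L^2}\le22/\eta$.

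*Proof of Claim 2.* The value $j_t$ is known before step $t$, and
$$I_t\|e_t\|\le I_t\nu\sqrt{j_t}+\|e_t\|\mathbf 1\{\|e_t\|>\nu\sqrt{j_t}\}.$$
The last term has conditional mean at most $\nu/\sqrt{j_t}$ and conditional second moment at most $\nu^2$. Its centered sum has $L^2$ norm at most $\nu\sqrt T\le1/\eta$. Over a phase of length $j$, the first terms and the conditional means total at most $3\nu\sqrt j$.

For a completed phase, let $b=\min\{1/\eta,\sqrt j/\nu\}$. Then $\nu\sqrt j$ equals either $\nu\sqrt\eta\sqrt{jb}$ or $\nu^2b$, so it is at most $(\nu\sqrt\eta+\nu^2)(j+b)$. The quantities $j+b$ sum to at most $3T$. By (4), the values $\nu\sqrt j$ sum to at most $6/\eta$ over completed phases. An unfinished phase adds at most $1/\eta$. The total is at most $(3\cdot7+1)/\eta$.

**Claim 3.** $Z\le C\kappa^{-6}/\eta$.

*Proof of Claim 3.* Without a miss, the angle between $g_t$ and $w_t$ is at most $\pi/4+\arccos\rho$. Its cosine is at least $(\rho-\sqrt{1-\rho^2})/\sqrt2\ge\kappa$. Thus every step satisfies $\langle g_t,w_t\rangle\ge(\kappa-2I_t)\|g_t\|$. Using $\|g_t\|\ge\gamma_t+\langle e_t,v_t\rangle$, we obtain
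$$\kappa\gamma_t\le\frac{f(x_t)-f(x_{t+1})}\eta+M_t+2I_t(\gamma_t+\|e_t\|),$$
where
$$M_t=\langle\nabla_t,w_t\rangle-\frac{f(x_t)-f(x_{t+1})}\eta+\langle e_t,w_t-\kappa v_t\rangle.$$
Because $y_t$ is uniform on the segment, $M_t$ is a martingale difference with second moment at most $\eta^2+4\nu^2$. Hence $\|\sum M_t\|_{L^2}\le3/\eta$, and Claim 2 gives
$$\kappa\|S\|_{L^2}\le48/\eta+2\Big\|\sum I_t\gamma_t\Big\|_{L^2}.$$
For $A\ge1$, every $\gamma\ge0$ satisfies $\gamma\le A(\eta+\nu)+\psi(\gamma)/A$. Each miss has weight at least $1/(\eta+\nu)$, so there are at most $3T(\eta+\nu)$ misses. By (4), $\sum I_t\gamma_t\le12A/\eta+Y/A$. Taking $A=4C_1\kappa^{-5}$ and applying Claim 1 yields $\kappa Z\le C\kappa^{-5}/\eta+\kappa Z/2$. This proves the claim.

It remains to bound the output. Consider a completed phase with length $j$, extra weight $b$ and final gradient norm $\gamma$. Consecutive norms differ by at most $2\eta$, so the sum $S'$ of the norms in this phase is at least $\frac\gamma2\min\{j,\gamma/(4\eta)\}$.

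- If $j\ge\gamma/(4\eta)$, then $b\gamma^2\le\gamma^2/\eta\le8S'$.
- If $j<\gamma/(4\eta)$ and $\sqrt j\ge\gamma/\nu$, then $b\gamma^2\le j\gamma\le2S'$.
- If $\sqrt j<\gamma/\nu$, then $b\gamma^2\le\psi(\gamma)$.

Thus $\sum\omega_t\gamma_t^2\le\Gamma S+8S+Y$. Cauchy–Schwarz and (5) give $\mathbb E[\Gamma S]\le(10\eta Z^3)^{1/2}$. By Claims 1 and 3, $\mathbb E\sum\omega_t\gamma_t^2\le C\kappa^{-10}/\eta$. Since $\sum\omega_t\ge T$, the lemma follows. ∎

As $1/(\eta T)=\max\{(\Lambda/T)^{1/3},\Lambda\}$, Lemmas 3 and 4 prove all the upper bounds.

### A.2 Hidden Chains

Take $\theta_0=0$. For $r>0$, let $\varrho:\mathbb R^d\to\mathbb R^d$ be a smooth radial map that is the identity on the ball of radius $r$. Choose it to be $1$-Lipschitz, bounded by $2r$, and with an $O(1/r)$-Lipschitz Jacobian. A smooth truncation of the radius does this with dimension-free constants.

Let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns. Given $F:\mathbb R^n\to\mathbb R$ and $c_Q>0$, define

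$$h(y)=F(U^\top\varrho(y))+Q(y),\qquad Q(0)=0,\quad\nabla Q=c_Q\Pi_r.\tag{6}$$

Let $U_j$ be $U$ with the columns after the $j$-th set to zero, and define $h_j$ using $U_j$. Call $y$ *$j$-blind* if $\|(U-U_j)^\top\varrho(y)\|\le\iota$. We take $\iota>0$ as small as needed, and choose $d$ last.

If $y$ is determined by $U_j$ and randomness independent of $U$, rotational invariance gives
$$\mathbb E\|(U-U_j)^\top\varrho(y)\|^2\le4r^2n/(d-n).$$
For large $d$, any fixed number of such points are therefore all blind with probability at least $0.9$.

Each lower bound specifies *ideal answers* computed from truncated chains. An undefined ideal answer is replaced by a fixed unit vector. The actual oracle returns the ideal answer when it is admissible, and any admissible answer otherwise. On an event where all ideal answers are admissible, the two runs coincide by induction. Averaging over the random parameters then gives a fixed hard instance.

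**Lemma 5.** *For every $n$, with $\varepsilon=c/\sqrt n$, some rescaled function (6) is coercive, $1$-smooth and $\frac12$-Lipschitz, with gap at most $\frac12$. At a $j$-blind point with $j<n$, it equals $h_{j+1}$ locally, and*
$$\|\nabla h\|\ge\varepsilon/2,\qquad\|\nabla h-\nabla h_j\|\le24\varepsilon.$$

*Proof.* Use the function of [15],
$$F(x)=-\Psi(1)\Phi(x_1)+\sum_{i=2}^n[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)].$$
Here $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, $\Psi(t)=0$ otherwise, and $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. By [16, Lemma 2], $F$ is $152$-smooth, has gap at most $12n$, and satisfies $\|\nabla F\|_\infty\le23$. Moreover, if $|x_n|\le1$, some $i$ has $|x_i|\le1$ and $|\partial_iF(x)|>1$.

Take $r=47\sqrt n$ and $c_Q=1/2$. Then $h$ is $47\sqrt n$-Lipschitz and $C_0$-smooth for an absolute constant $C_0$. At a $j$-blind point, the summands after the $(j+1)$-st vanish locally. So $h=h_{j+1}$ locally, and $\|\nabla h-\nabla h_j\|\le23+152\iota\le24$.

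Inside the ball, the component of $\nabla h$ along column $i$ has magnitude at least $1/2$. Outside it, $\|\nabla h\|\ge r/2-23\sqrt n\ge1/2$. Finally, replace $h$ by $C_0\varepsilon^2h(\cdot/(C_0\varepsilon))$, with blindness referring to the rescaled argument. ∎

The next chain has a much smaller Lipschitz constant relative to its length. It comes with a progress function $p$ of $U^\top\varrho(y)$, whose truncation we denote by $p_j$.

**Lemma 6.** *Let $\ell=\log(10n+3)$. There are a coercive function $h$ of the form (6) and a function $p$ such that:*

1. *$h$ has gap $O(n\sqrt\ell)$ and is $O(\sqrt\ell)$-Lipschitz and $O(\ell^{3/2})$-smooth. The function $p$ is $O(1)$-Lipschitz and $O(\ell)$-smooth.*
2. *At a $j$-blind point with $j<n$, we have $h=h_{j+1}$ locally, $\|\nabla h\|\ge0.39$, and $\|\nabla h-\nabla h_j\|\le0.51$.*
3. *At such a point, if $p_j\le10j-2.5$, then $h=h_j$ locally. Otherwise $|p-10j|<3$.*

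*Proof.* Let $M=15\sqrt\ell$. Fix a smooth odd function $\phi$, constant outside $[-3,3]$, with $0\le\phi'\le1$ and $\phi'=1$ on $[-2,2]$. For $x\in\mathbb R^n$, put
$$A_i(x)=1+\sum_{i'\ge i}(x_{i'}-1)_+^2,$$
$$\tau_s=10s+\frac{\phi(x_{s+1})}{2M}+\sqrt{A_{s+1}}-1\quad(0\le s<n),\qquad\tau_n=10n.$$
The $\phi$ terms have magnitude at most $1/16$. With $m=\lceil\ell\rceil\ge3$, define $p$ as the unique solution of
$$\sum_{s=0}^nw_s^m=1,\qquad w_s=(1+p-\tau_s)_+.$$
Then $\min_s\tau_s-1<p\le\min_s\tau_s$. Call $s$ *active* if $w_s>0$. Active values $\tau_s$ lie in $[p,p+1)$. Set
$$F(x)=-Mp+M\sqrt{A_1(-x)},\qquad c_Q=3M/r,$$
with $r$ sufficiently large.

*Part 1.* Implicit differentiation gives $\partial p/\partial\tau_s=\pi_s:=w_s^{m-1}/\sum_iw_i^{m-1}$. Along a direction $b$ in $\tau$-space,
$$|p''|=(m-1)\frac{\sum_sw_s^{m-2}(p'-b_s)^2}{\sum_sw_s^{m-1}}\le4m(n+1)^{2/m}\|b\|_\infty^2=O(\ell)\|b\|_\infty^2.$$
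Here we used Hölder's inequality and $\sum_sw_s^{m-1}\ge1$. Each $\tau_s$ is $O(1)$-Lipschitz and $O(1)$-smooth. Also $\|\nabla F\|\le2M+1/2$, $p(0)>-1$ and $p\le10n$. These facts give Part 1.

*Locality.* At a $j$-blind point, $|\tau_j-10j|\le1/16$, so all $s>j$ are strictly inactive. Coordinates after the $j$-th then enter $F$ only through $\phi(x_{j+1})$ in $\tau_j$, and $|\partial_{j+1}F|\le1/2$. This proves the first and third assertions of Part 2.

If $p_j\le10j-2.5$, index $j$ is also strictly inactive for both $p$ and $p_j$, so $h=h_j$ locally. Otherwise $10j-3<p\le\tau_j$. This proves Part 3.

*Gradient bound.* Outside the ball of radius $r$, we have $\|\nabla h\|\ge M-1/2$. Inside it, let $x=U^\top y$. We find a unit vector $v\ge0$, supported where $x_i\le10n+4$, with $-\langle\nabla F,v\rangle\ge0.4$. For large $r$, this gives $\langle\nabla h,Uv\rangle\le-0.4+c_Q\langle x,v\rangle\le-0.39$.

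Both terms of $F$ are nonincreasing in every coordinate. If some $x_i<-2$, take $v$ proportional to $((-x_i-1)_+)_i$. Then $-\langle\nabla F,v\rangle\ge M/\sqrt2$.

Otherwise, call an active index $s$ *large* if $A_{s+1}\ge2$. Every active index except possibly the last is large, because active values differ by less than $1$. If the large indices have total $\pi$-weight below $1/5$, the last active index $s$ has $\pi_s\ge4/5$ and $|x_{s+1}|\le2$. Then $v=\mathbf e_{s+1}$ works.

In the remaining case, let $s_0$ be the first active index, so that $\sqrt{A_{s_0+1}}\le10n+3$. Put $v_i=(x_i-1)_+/\sqrt{A_i}$ for $i>s_0$, and $v_i=0$ otherwise. With $A_{n+1}=1$,
$$\|v\|^2=\sum_{i>s_0}\frac{A_i-A_{i+1}}{A_i}\le\log A_{s_0+1}\le2\ell.$$
For every large $s$, we have $\langle\nabla\sqrt{A_{s+1}},v\rangle\ge(A_{s+1}-1)/A_{s+1}\ge1/2$. Hence $-\langle\nabla F,v\rangle\ge M/10\ge\|v\|$, and $v/\|v\|$ works. ∎

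### A.3 Lower Bounds

The first two proofs share a component that conceals the other coordinates. Add $h(y)+\langle\xi_k,v\rangle$ to $f_k$, with $\xi_k$ from (2) and $h$ from Lemma 5 with $n=2T$. The ideal answer to query $t$ is computed using $m=(\nabla h_t(y),\bar\xi)$.

Query $t$ depends on this frame only through $U_{t-1}$. So, with probability at least $0.9$, at every query $m$ is the true $(y,v)$-block of $g$, and

$$\|m\|\ge\mu:=c\sqrt\Lambda.\tag{7}$$

In both constructions, every $f_k$ is $1$-smooth, $f$ attains its minimum, and $\|\nabla f_k\|^2\le(1+\sigma^2)/2$. Thus the assumptions of [1] also hold when $\sigma\ge1$.

**Proof of the lower bound in Theorem 2.** Assume $\rho<1$. Let
$$f_k(x,y,v)=\bar h(x)+h(y)+\langle\xi_k,v\rangle,$$
where $\bar h$ is an independent chain from Lemma 5 with $n=K+1$. Multiply $\bar h$ by a factor at most one, so that its parameter $\varepsilon$ becomes
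$$\bar\varepsilon=\min\Big\{\frac c{\sqrt{K+1}},\frac{\mu\sqrt{1-\rho^2}}{48\rho}\Big\}.$$
Answer the $j$-th exact round using $\bar h_j$. After $j$ exact rounds, answer a local update with the minimum-norm point $\tilde g$ of the convex set
$$\{(q,m):\|q-\nabla\bar h_j(x)\|\le24\bar\varepsilon\}.$$

With probability at least $0.8$, (7) holds and every point chosen after $j$ exact rounds is $j$-blind for $\bar h$. On this event the exact answers are correct, and $g$ belongs to the set above. Therefore
$$\langle g-\tilde g,\tilde g\rangle\ge0,\qquad\|g-\tilde g\|\le48\bar\varepsilon,\qquad\|\tilde g\|\ge\mu.$$
The angle between $g$ and $\tilde g$ is acute, with tangent at most $\sqrt{1-\rho^2}/\rho$. So the local answers are admissible. The output is also blind, and its gradient norm is at least $\bar\varepsilon/2$. ∎

**Proof of the lower bound in Theorem 1(3).** Let
$$a=\min\big\{1/8,\ (\sqrt{1-\rho^2}-\rho)\mu/(2\rho)\big\}.$$
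Define $\vartheta$ with period $1/(4a)$ by $\vartheta'(z)=-a+(\frac12-|z|)_+$ on the period centered at zero. This derivative has mean zero. The function $\vartheta$ is $1$-smooth and $\frac12$-Lipschitz, with oscillation at most $1/4$. Since $\vartheta'\ge1/8$ on $[-\frac14,\frac14]$, the mean of $(\vartheta')^2$ is at least $a/32$.

For a uniform phase $\zeta$, take
$$f_k(z,y,v)=\vartheta(z-\zeta)+h(y)+\langle\xi_k,v\rangle,\qquad\tilde g=\big(\rho,\sqrt{1-\rho^2}\,m/\|m\|\big).$$
On the event (7), $g=(s,m)$ with $s\ge-a$. By the choice of $a$,
$$\langle\tilde g,g\rangle=\rho s+\sqrt{1-\rho^2}\,\|m\|\ge\rho(|s|+\|m\|)\ge\rho\|g\|.$$
So the answers are admissible. The ideal run and the event (7) are independent of $\zeta$. Averaging over $\zeta$ gives error at least $0.9a/32$. ∎

**Proof of Theorem 1(2).** Theorem 2 supplies the term $\min\{1,\Lambda\}$, so assume $\Lambda\le1$. The construction has steep descents at random locations, which the answers do not reveal. They are balanced by ascents that queries rarely encounter. Only such an encounter reveals a new column of $U$.

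*Parameters.* We build two instances. Instance I uses $\lambda=T^{-1/2}$. Instance II uses $\lambda=\sigma/\sqrt B$, and is needed only when this exceeds $T^{-1/2}$. It suffices to prove error at least $c(\lambda^2/T)^{1/3}/\log^6(2T)$ for each.

Choose a rational $q$ with $q(\lambda T)^{2/3}\in[\frac1{16},\frac18]$. Then $q\le1/8$ and $qT\ge1/16$. Take $h,p$ from Lemma 6 with $n=\lceil32qT\rceil+4$. Choose a rational $\epsilon\asymp\ell^{-2}$ with a sufficiently small constant, and set
$$a=\frac{\epsilon^2}{qT},\qquad b=\frac a{200},\qquad H=h(y)-z,\qquad G=h(y)+\frac z{100}.$$
Let $\varphi(0)=0$. Let $\varphi'$ equal $b$ plus a periodic train of triangular bumps of height $\epsilon$, half-width $1$ and period $\epsilon/b\ge2$, with uniform phase $\zeta$. Its mean is $2b$, so

$$\varphi(H)+aG=1.01\,a\,h+O(\epsilon),\qquad\mathbb E_\zeta\,\varphi'(t)^2\ge\tfrac23\epsilon b\quad\text{for all }t.\tag{8}$$

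*Instance I.* Let $P$ have period $\epsilon$ and $P(0)=0$. Specify it by letting $a+P'$ be a train of triangular bumps centered on $\epsilon\mathbb Z$, with height $a/q$ and half-width $q\epsilon$. Then $|P|\le a\epsilon$. Since $Tq^3\asymp1$, both $|P'|$ and the Lipschitz constant of $P'$ are $O(\epsilon)$.

Let $\chi_0,\dots,\chi_n$ be a smooth partition of unity on $\mathbb R$ with $\chi_j=1$ on $[10j-3,10j+3]$. Choose it with first and second derivatives $O(1)$, and at most two nonzero members at each point. With independent uniform phases $\zeta_j\in[0,\epsilon)$, set
$$f_k=f=\varphi(H)+aG+\sum_j\chi_j(p)P(G-\zeta_j).$$

*Instance II.* Set $f_k=\varphi(H)+r_kaG$, where $r_k=B/q$ on a fraction $q/B$ of the instances and $r_k=0$ on the rest. Then $f=\varphi(H)+aG$. The variance is $O(Ba^2\ell/q)=O(\epsilon^4\ell B\lambda^2)\le\sigma^2$.

*Regularity.* By Lemma 6 and (8), both objectives have Lipschitz and smoothness constants $O(\epsilon\ell^{3/2})\le1$. Their gap is $O(an\sqrt\ell+\epsilon)\le1$. They are coercive in $y$ and, by rationality, periodic in $z$, so they attain their minima. In particular, Instance I satisfies the assumptions of [1] when $\sigma\ge1$.

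In both instances, every batch gradient and the full gradient have the form

$$\varphi'(H)\nabla H+w\nabla G+E,\qquad w\ge0,\quad\|E\|=O(a\epsilon)\le b/100.\tag{9}$$

In Instance I, $w=\sum_j\chi_j(p)(a+P'(G-\zeta_j))$. In Instance II, $w$ is the relevant mean of $ar_k$, and $E=0$.

*Ideal answers.* The run passes through stages $j=0,1,\dots$. We call a query in stage $j$ a *hit* in the following cases:

- in Instance I, when $G_j$ is within $2q\epsilon$ of $\zeta_j+\epsilon\mathbb Z$;
- in Instance II, when its batch contains an instance with $r_k\ne0$.

Here $H_j$ and $G_j$ are defined using $h_j$. The answers are as follows.

- On a hit, return the angle bisector of $\nabla H_{j+1}$ and $\nabla G_{j+1}$, and enter stage $j+1$.
- Without a hit, if $p_j\le10j-2.5$, return the bisector of $\nabla H_j$ and $\nabla G_j$.
- Otherwise, return $\nabla H_j$.

The ideal run stops if it reaches stage $n$.

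*Admissibility.* Suppose a query in stage $j<n$ is $j$-blind. The angle between $\nabla H$ and $\nabla G$ is at most
$$\arctan(1/0.39)+\arctan(0.01/0.39)<70.4^\circ.$$
Since $\|\nabla H\|\ge1$, the sum of the first two terms of (9) has norm at least $\varphi'(H)\ge b$. The error $E$ thus changes its direction by less than $0.6^\circ$.

In the first two cases, Lemma 6 shows that the answer is the true bisector. Its angle with $g$ is below $35.8^\circ<\arccos(4/5)$.

In the third case, $w=0$. This is immediate in Instance II. In Instance I, Lemma 6 gives $\chi_j(p)=1$, and $|G-G_j|\le q\epsilon$ for small $\iota$, so $G-\zeta_j$ lies outside every bump. The angle with $g$ is then at most $\arcsin(0.51)+0.6^\circ<\arccos(4/5)$.

*Number of stages.* Extend the ideal run by dummy queries after time $T$. In Instance I, the queries that stage $j$ would make in the absence of a hit are independent of $\zeta_j$. Each hits with probability $4q$. In Instance II, each query hits with probability at most $q$.

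By a union bound, each stage lasts at least $1/(8q)$ queries with conditional probability at least $1/2$. At most $8qT+1$ such stages begin within the first $T$ queries. Hence the expected number of hits among these queries is at most $16qT+2\le n/2$. With probability at least $1/2$, stage $n$ is not reached by time $T$.

*The output.* A point chosen in stage $j$, and the event of being in that stage, depend on $U$ only through $U_j$. So, with probability at least $0.4$, stage $n$ is not reached and all queries and the output are blind. This event and the ideal run are independent of $\zeta$.

On this event, (9) gives $\|\nabla f(\hat\theta)\|\ge0.99\,\varphi'(H(\hat\theta))$. By (8), the expected error is at least
$$c\,\epsilon b\ \ge\ c'\epsilon^3(\lambda^2/T)^{1/3}.$$
Since $\epsilon\asymp\ell^{-2}$ and $\ell=O(\log(2T))$, the proof is complete. ∎
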